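# A-POSTERIORI ERROR ESTIMATES UNIFORM IN THE REGULARIZATION PARAMETER FOR A SEMILINEAR PARABOLIC OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a box-constrained tracking problem for the equation $y_t-\Delta y+\sinh(y\sum_{i=1}^m\mu_ib_i)=f$. Lass, Trenz and Volkwein bound the error of a reduced-order solution by $2|\zeta|/\delta$, where $\zeta$ is the defect in the optimality condition and $\delta$ is the coercivity constant of the reduced Hessian. This bound can degenerate when the regularization parameter $\lambda$ tends to zero and $m$ grows. We prove an estimate which does not. It assumes regular data, observation of the whole domain during some time interval, shape functions forming stable partitions of unity, and a positive, smooth or piecewise constant reference coefficient whose state is nowhere constant in time. Near this coefficient the error is at most $C(|\zeta|^{1/3}+R^{1/2})$, where $R$ is the sum of the tracking residuals of the optimal and the reference state. If $R$ is small compared with $\delta$, the error is at most $C\min\{|\zeta|/\delta,|\zeta|^{1/3}\}$. Neither $C$ nor the radius of validity depends on $\lambda\ge0$ or $m$, and the exponents are sharp. A second estimate has computable constants and applies to global minimizers.

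*Key words and phrases.* Optimal control, semilinear parabolic equations, a-posteriori analysis, vanishing regularization, quartic growth, model reduction.

## 1. INTRODUCTION

The subject of this paper is a parameter optimization problem with box constraints for a heat equation with a hyperbolic sine nonlinearity. The equation is a simplified model for the ion concentration in a battery electrode, and the $m$ parameters describe a spatially varying reaction coefficient. The problem was studied by Lass, Trenz and Volkwein [12].

In practice one solves a reduced-order model, obtained for instance by proper orthogonal decomposition (POD). One then has to estimate the distance between the computed parameter $\tilde\mu$ and an optimal parameter $\bar\mu$. The perturbation method [13, 16, 11] does this by means of the defect $\zeta$ of $\tilde\mu$ in the variational inequality. Its result for the present problem is [12, (4.4)]: if the reduced Hessian at $\bar\mu$ is coercive with constant $\delta>0$, then

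$$|\tilde\mu-\bar\mu|\le\frac2\delta\,|\zeta| \tag{1.1}$$

in a neighborhood of $\bar\mu$ of unspecified size. Coercivity is established in [12, Proposition 3.8] when the tracking residual is small relative to the regularization parameter $\lambda>0$. However, $\delta$ can tend to $\lambda$ as the coefficient is resolved more finely; see Section 5.2. So (1.1) becomes void for weak regularization and many parameters.

Coercivity can be verified a-posteriori [14, 3, 6], but the resulting bounds still divide by the coercivity constant. The criterion for global optimality in [2] needs an adjoint state which is small in terms of $\lambda$. For linear state equations the dependence of a-posteriori bounds on $\lambda$ is analyzed in [9]. For control-affine problems without regularization, Hölder estimates are derived in [7] from assumed growth conditions, and a checkable condition for coercivity with respect to the linearized state is given in [8].

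We assume no growth condition and show instead that the hyperbolic sine produces one. An oscillation of the coefficient is almost invisible to the linearized equation. Its square is visible, and it cannot be compensated if the state varies in time. Our main result, Theorem 4.1, replaces $\delta$ in (1.1) by $\delta+|\tilde\mu-\bar\mu|^2$, up to a constant factor and a residual term. The constants and the neighborhood are independent of $\lambda\ge0$ and $m$, and constraints may be active. The theorem requires Assumptions 2 and 3 below, which (1.1) does not need, and its constants come from a compactness argument. Theorem 4.4 complements it by a global estimate with computable constants.

Related mechanisms are known in other fields. Strict convexity turns weak into strong convergence [17], and second-order identifiability governs the rates for overfitted mixture models [5]. We borrow the idea of a test function with a quadratic minimum from super-resolution [4]. Test functions also lead to a gradient inequality independent of the number of neurons for two-layer networks [18]. We are not aware of an estimate of this kind in PDE-constrained optimization.

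Section 2 introduces the problem and the properties of the state equation. Section 3 contains optimality conditions, including quartic growth. The a-posteriori estimates follow in Section 4, and Section 5 shows by examples that the main theorem is sharp. The longer proofs are collected in the Appendix.

## 2. THE OPTIMAL CONTROL PROBLEM

Here we state the problem and record the facts about its solution operator that are needed later.

### 2.1. The problem formulation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $\|\cdot\|_\ell$ for the norm of $L^\ell(\Omega)$ and set

$$H=L^2(\Omega),\quad V=H^1(\Omega),\quad D=\{v\in H^2(\Omega):\partial_nv=0\},\quad W(0,T)=L^2(0,T;V)\cap H^1(0,T;V').$$

The problem is

$$\min\ \frac12\int_Q\alpha_Q|y-y_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-y_\Omega|^2+\frac\lambda2\sum_{i=1}^m\kappa_i|\mu_i-\mu_i^\circ|^2 \tag{2.1a}$$

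subject to

$$y_t-\Delta y+\sinh(uy)=f\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(0)=y_\circ, \tag{2.1b}$$

$$u=B\mu:=\sum_{i=1}^m\mu_ib_i,\qquad\mu\in\mathcal D_{ad}=\{\mu\in\mathbb R^m:\mu^a\le\mu\le\mu^b\}. \tag{2.1c}$$

The first set of hypotheses is essentially that of [12]. It is in force throughout.

**Assumption 1.** We have $0\le\mu_i^a<\mu_i^b$, $\kappa_i>0$, $\lambda\ge0$ and $\mu^\circ\in\mathbb R^m$. The functions $b_i,\alpha_Q,\alpha_\Omega$ are bounded and nonnegative, and $y_\circ,y_Q,y_\Omega$ are bounded. Further, $f\in L^\ell(Q)$ for some $\ell\ge2$ with $\ell>d/2+1$.

On $\mathbb R^m$ we use the maximum norm $|\cdot|_\infty$ and the mutually dual norms

$$|\mu|^2=\sum_i\kappa_i\mu_i^2,\qquad|\zeta|_*^2=\sum_i\zeta_i^2/\kappa_i.$$

### 2.2. The semilinear parabolic equation

Put $U=\|B\mu^b\|_\infty$ and $\mathcal U=\{u\in L^\infty(\Omega):0\le u\le U\}$. For each $u\in\mathcal U$, equation (2.1b) has a unique weak solution $y_u\in\mathcal Y=W(0,T)\cap L^\infty(Q)$; see [15, Theorem 5.5] and [12, Theorem 2.2]. Let $M$ be the supremum of the solution of the Neumann heat equation with data $|f|$ and $|y_\circ|$. By comparison, $|y_u|\le M$. We set $M_1=\cosh(UM)$.

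For $0\le c\in L^\infty(Q)$ let $S_c\xi$ be the solution of $z_t-\Delta z+cz=\xi$, $\partial_nz=0$, $z(0)=0$. Comparison with the heat semigroup gives

$$\|(S_c\xi)(t)\|_\ell\le\int_0^t\|\xi(s)\|_\ell\,ds,\qquad1\le\ell\le\infty. \tag{2.2}$$

For $u,\tilde u\in\mathcal U$ the mean value theorem yields a function $c$ with $0\le c\le UM_1$ such that

$$y_u-y_{\tilde u}=-S_c\big(\sinh(uy_{\tilde u})-\sinh(\tilde uy_{\tilde u})\big). \tag{2.3}$$

**Assumption 2.** The domain is convex or of class $C^{1,1}$, $y_\circ\in D$ and $f\in H^1(0,T;H)$. There is an interval $I=(t_a,t_b)\subset(0,T)$ with $\alpha_Q\ge\alpha_\circ>0$ on $I\times\Omega$.

For such domains $D$ is the domain of the Neumann Laplacian, and the graph norm is equivalent to the $H^2$-norm [10]. Since $d\le3$, $D$ is an algebra with continuous multiplication. Let $v_1,\dots,v_n\in D$ and let $\Phi$ be smooth. The chain rule and the Gagliardo–Nirenberg inequality $\|\nabla v\|_4^2\le C\|v\|_\infty\|v\|_{H^2}$ show that

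$$\Phi(v_1,\dots,v_n)\in D,\qquad\|\Phi(v_1,\dots,v_n)\|_{H^2}\le C\Big(1+\sum_j\|v_j\|_{H^2}\Big), \tag{2.4}$$

where $C$ depends on $\Omega$, $\Phi$ and a bound for the $\|v_j\|_\infty$. Consequently, the space

$$\mathcal W=W^{1,\infty}(0,T;H)\cap L^\infty(0,T;D)\subset C(\overline Q)$$

is also closed under smooth compositions. The following regularity result is verified in the Appendix.

**Proposition 2.1.** *Under Assumptions 1 and 2 the states $y_u$, $u\in\mathcal U$, form a bounded subset of $\mathcal W$.*

### 2.3. The reduced control problem

Let $Z=L^2(Q)\times H$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Define

$$\mathcal Cy=(\alpha_Q^{1/2}y,\ \alpha_\Omega^{1/2}y(T)),\qquad F(u)=\mathcal Cy_u,\qquad z_d=(\alpha_Q^{1/2}y_Q,\ \alpha_\Omega^{1/2}y_\Omega).$$

Then (2.1) amounts to minimizing

$$\hat J(\mu)=\tfrac12\|F(B\mu)-z_d\|^2+\tfrac\lambda2|\mu-\mu^\circ|^2\quad\text{over }\mathcal D_{ad}.$$

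The map $y\mapsto y+S_0\sinh(uy)$ on $\mathcal Y$ has at $y_u$ the derivative $1+S_0c$ with $c=u\cosh(uy_u)$, whose inverse is $1-S_cc$. By the implicit function theorem, $F$ is smooth near every point of $\mathcal U$ in $L^\infty(\Omega)$, and

$$F'(u)h=-\mathcal CS_c\big(y_u\cosh(uy_u)\,h\big),\qquad c=u\cosh(uy_u). \tag{2.5}$$

In particular, $\hat J$ is continuous and has a global minimizer. The proof of the next proposition is deferred to the Appendix.

**Proposition 2.2.** *Let Assumptions 1 and 2 hold, $u\in\mathcal U$ and $c=u\cosh(uy_u)$. All directions below belong to $L^\infty(\Omega)$.*

a) *There is a constant $K$, depending only on $\Omega,T,f,y_\circ,\alpha_Q,\alpha_\Omega$ and $U$, such that for $j=1,2,3$*
$$\|F^{(j)}(u)[h_1,\dots,h_j]\|\le K\prod_{i=1}^j\|h_i\|_{\ell_i}\quad\text{whenever }\ell_i\in[1,\infty],\ \sum_i1/\ell_i=1.$$

b) *The set $\{F''(u)[h,h]:\|h\|_2\le1\}$ is relatively compact in $Z$.*

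c) *For every $a\in\mathcal W$ there is a compact linear operator $\Lambda_a:Z\to C(\overline\Omega)$ with range in $D$ such that $\langle z,\mathcal CS_c(ah)\rangle=\int_\Omega(\Lambda_az)\,h$.*

## 3. NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS

We first recall the variational inequality. Then we show that the state controls the square of a change in the coefficient, and we deduce quartic growth.

### 3.1. First-order necessary optimality conditions

With $u=B\mu$, the gradient $g(\mu)$ of $\hat J$ has the components

$$g_i(\mu)=\lambda\kappa_i(\mu_i-\mu_i^\circ)+\langle F(u)-z_d,F'(u)b_i\rangle.$$

A point $\bar\mu\in\mathcal D_{ad}$ is *stationary* if $g(\bar\mu)\cdot(\mu-\bar\mu)\ge0$ for all $\mu\in\mathcal D_{ad}$. Every local minimizer is stationary. With $c$ as in (2.5), the adjoint state $p\in\mathcal Y$ solves

$$-p_t-\Delta p+cp=\alpha_Q(y_Q-y_u),\qquad\partial_np=0,\qquad p(T)=\alpha_\Omega(y_\Omega-y_u(T)).$$

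Integration by parts gives

$$\langle F(u)-z_d,\mathcal CS_c\xi\rangle=-\int_Qp\,\xi\qquad\text{for }\xi\in L^2(Q). \tag{3.1}$$

### 3.2. Stability of the coefficient

Let Assumption 2 hold and put $\chi(t)=[(t-t_a)(t_b-t)]_+$, where $[s]_\pm=\max\{\pm s,0\}$. For $q\in\chi\mathcal W$ we define

$$N(q)=\alpha_\circ^{-1/2}\big(\|q_t+\Delta q\|_{L^2(Q)}+UM_1\|q\|_{L^2(Q)}\big).$$

Such a $q$ vanishes for $t\notin I$, and $\int_Qq\xi=\int_Q(-q_t-\Delta q+cq)S_c\xi$. Hence

$$\Big|\int_Qq\,\xi\Big|\le N(q)\,\|\mathcal CS_c\xi\|\qquad\text{if }0\le c\le UM_1. \tag{3.2}$$

Given $\tilde u\in\mathcal U$ with state $\tilde y$, and any $v\in D$ with $v\ge0$, we choose

$$q=\chi\,(A_2\tilde y^3-A_4\tilde y),\qquad A_j(x)=\int_0^T\chi\,\tilde y^j\cosh(v\tilde y)\,dt. \tag{3.3}$$

By Proposition 2.1 and (2.4), $q\in\chi\mathcal W$. Writing $y_j=\tilde y(t_j,x)$, we set

$$\mathcal E(x)=\frac12\int_0^T\!\!\int_0^T\chi(t_1)\chi(t_2)\,y_1^2y_2^2(y_1^2-y_2^2)^2\,dt_1dt_2,$$

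$$\Psi(x,s)=\int_0^Tq\,\big(\sinh(s\tilde y)-\sinh(v\tilde y)\big)\,dt,\qquad\Psi_\circ=\int_\Omega\Psi(x,\tilde u(x))\,dx.$$

The function $\mathcal E$ is continuous on $\overline\Omega$. It is positive exactly at those $x$ for which $\tilde y(\cdot,x)$ is not constant on $I$. If $\tilde u\in D$ and $v=\tilde u$, then $\Psi_\circ=0$.

**Proposition 3.1.** *Let Assumptions 1 and 2 hold. Then every $u\in\mathcal U$ satisfies*

$$\frac16\int_\Omega\mathcal E\,v\,(u-\tilde u)^2\le N(q)\,\|F(u)-F(\tilde u)\|+2\Psi_\circ. \tag{3.4}$$

*Proof.* We fix $x$ and $s\ge0$. Inserting (3.3) and symmetrizing in $t_1,t_2$ gives

$$\Psi_s(x,s)=\frac12\iint\chi(t_1)\chi(t_2)\,y_1^2y_2^2(y_1^2-y_2^2)\,\Theta\,dt_1dt_2,$$

where

$$\Theta=\cosh(sy_1)\cosh(vy_2)-\cosh(sy_2)\cosh(vy_1)=\sum_{j>l\ge0}\frac{(s^{2j}v^{2l}-s^{2l}v^{2j})(y_1^{2j}y_2^{2l}-y_1^{2l}y_2^{2j})}{(2j)!\,(2l)!}.$$

After multiplication by $(s^2-v^2)(y_1^2-y_2^2)$ every term of the series is nonnegative. Keeping only $(j,l)=(1,0)$, we obtain $(s^2-v^2)\Psi_s\ge\frac12\mathcal E(s^2-v^2)^2$. Since $\Psi(x,v(x))=0$, integration from $v$ to $s$ yields

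$$\Psi(x,s)\ge\tfrac16\mathcal E\,(s+2v)(s-v)^2\ge\tfrac13\mathcal E\,v\,(s-v)^2.$$

Therefore $\frac16\mathcal Ev(u-\tilde u)^2\le\Psi(\cdot,u)+\Psi(\cdot,\tilde u)$. The integral of the right-hand side equals

$$\int_Qq\,\big(\sinh(u\tilde y)-\sinh(\tilde u\tilde y)\big)+2\Psi_\circ,$$

and (2.3) and (3.2) finish the proof. □

No smoothness of $u$ is required in (3.4). This is what makes estimates uniform in $m$ possible. To formulate them, we fix $\Omega,T,f,y_\circ,\alpha_Q,\alpha_\Omega$ and let $m$ range over a subset of $\mathbb N$, with one system of shape functions for each $m$.

**Assumption 3.**

a) The bounds $\mu_i^a=u^a$ and $\mu_i^b=u^b$ do not depend on $i$ or $m$, and $\mu^\circ\in\mathcal D_{ad}$. We have $\sum_ib_i=1$, $\kappa_i=\int_\Omega b_i$ and $\|B\mu\|_2\ge\beta|\mu|$ with a fixed $\beta>0$. Moreover, $\max_i\operatorname{diam}\operatorname{supp}b_i\to0$ as $m\to\infty$.

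b) A fixed reference coefficient $w$ satisfies $u^a\le w\le u^b$ and $\operatorname{ess\,inf}w>0$. Either $w\in D$, or $w$ is measurable and takes finitely many values. For every $x\in\overline\Omega$ the function $y_w(\cdot,x)$ is not constant on $I$.

**Remark 3.2.** Part a) covers characteristic functions of partitions and piecewise linear nodal bases. It implies $\|B\mu\|_2\le|\mu|$ and $\|B\mu\|_\infty\le|\mu|_\infty$. The last condition in b) holds for every $w$ if, for example, $y_\circ=0$, $\operatorname{ess\,inf}f>0$ and $I=(0,T)$, because then $y_w>0$ for $t>0$. ◊

Under Assumption 3, a constant is called *uniform* if it does not depend on $m,\lambda,\mu^\circ,y_Q,y_\Omega$. It may depend on $w$ and on the sequence of shape systems. We write $w=w_j$ on $\Omega_j$, $j=1,\dots,k$. Here $k=1$ if $w\in D$, and otherwise the $w_j$ are the distinct values of $w$. We also set

$$\psi_j=y_w\cosh(w_jy_w),\qquad\psi_{k+j}=y_w^2\sinh(w_jy_w),\qquad j=1,\dots,k.$$

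These functions belong to $\mathcal W$.

**Proposition 3.3.** *Let Assumptions 1–3 hold. There are uniform constants $\rho_\circ,C>0$ such that*

$$\|u-w\|_2^2\le C\,\|F(u)-F(w)\| \tag{3.5}$$

*for all $u\in\mathcal U$ with $\|u-w\|_\infty\le\rho_\circ$. If $w\in D$, this holds for all $u\in\mathcal U$. Furthermore,*

$$\Big|\int_{\Omega_j}\varphi h\Big|\le C\,\|\varphi\|_{H^2}\|F'(w)h\|\qquad\text{for }\varphi\in D,\ h\in L^\infty(\Omega),\ 1\le j\le k. \tag{3.6}$$

*Proof.* Fix $x\in\overline\Omega$. The $2k$ entire functions $\eta\cosh(w_j\eta)$ and $\eta^2\sinh(w_j\eta)$ grow at different rates as $\eta\to\infty$. Hence they are linearly independent on every interval, in particular on $y_w(I,x)$. The Gram matrix $G_{ll'}(x)=\int_0^T\chi\psi_l\psi_{l'}\,dt$ is therefore invertible on $\overline\Omega$. By (2.4) the entries of $G^{-1}$ lie in $D$. Thus

$$q_l=\chi\sum_{l'}(G^{-1})_{ll'}\psi_{l'}\in\chi\mathcal W,$$

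and $\int_0^Tq_l\psi_{l'}\,dt$ equals $1$ for $l=l'$ and $0$ otherwise.

Using $q=\varphi q_j$ in (3.2), together with (2.5), gives (3.6). For $q=\sum_jq_{k+j}$, Taylor's formula yields

$$\int_0^Tq\,\big(\sinh(uy_w)-\sinh(wy_w)\big)\,dt\ge\tfrac12(u-w)^2-C|u-w|^3\quad\text{a.e. in }\Omega.$$

For small $\rho_\circ$, (3.5) follows from (2.3) and (3.2). If $w\in D$, we apply Proposition 3.1 with $\tilde u=v=w$ instead, noting that $\min_{\overline\Omega}\mathcal Ew>0$. □

### 3.3. Sufficient optimality conditions

Let Assumption 3 hold. We introduce the neighborhoods

$$\mathcal N_\rho=\{\mu\in\mathcal D_{ad}:\ |\mu_i-w|\le\rho\ \text{a.e. on }\{b_i>0\}\text{ for all }i\}.$$

Their elements satisfy $\|B\mu-w\|_\infty\le\rho$. For a stationary point $\bar\mu$ we define the residual

$$R=\|F(B\bar\mu)-z_d\|+\|F(w)-z_d\|.$$

Then $\|F(B\bar\mu)-F(w)\|\le R$. Applying (3.5) to $B\mu$ and to $B\bar\mu$, we find a uniform $\gamma_\circ>0$ with

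$$\|F(B\mu)-F(B\bar\mu)\|\ge\gamma_\circ|\mu-\bar\mu|^2-2R \tag{3.7}$$

for $\mu,\bar\mu\in\mathcal N_{\rho_\circ}$. If $w\in D$, this holds on all of $\mathcal D_{ad}$.

**Theorem 3.4.** *Let Assumptions 1–3 hold. There is a uniform $C$ such that for every stationary $\bar\mu\in\mathcal N_{\rho_\circ}$ and every $\mu\in\mathcal N_{\rho_\circ}$*

$$\hat J(\mu)\ge\hat J(\bar\mu)+\tfrac12(\lambda-CR)\,|\mu-\bar\mu|^2+\tfrac12\gamma_\circ^2\,|\mu-\bar\mu|^4.$$

*If $w\in D$, then $\mathcal N_{\rho_\circ}$ can be replaced by $\mathcal D_{ad}$.*

*Proof.* Put $\tau=|\mu-\bar\mu|$, $\bar u=B\bar\mu$, $h=B(\mu-\bar\mu)$ and $e=F(\bar u+h)-F(\bar u)$. Then

$$\hat J(\mu)-\hat J(\bar\mu)=g(\bar\mu)\cdot(\mu-\bar\mu)+\tfrac\lambda2\tau^2+\tfrac12\|e\|^2+\langle F(\bar u)-z_d,\ e-F'(\bar u)h\rangle.$$

The first term is nonnegative. The last one is at least $-KR\tau^2/2$ by Proposition 2.2-a). Finally, (3.7) implies $\|e\|^2\ge\gamma_\circ^2\tau^4-4\gamma_\circ R\tau^2$. □

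The quadratic term corresponds to [12, Theorem 3.7 and Proposition 3.8]. The quartic term persists for $\lambda=0$ and $m\to\infty$.

## 4. A-POSTERIORI ERROR ESTIMATES

Let $\tilde\mu\in\mathcal D_{ad}$ be given, for instance as the solution of a POD model. As in [12, (4.5)] its defect is

$$\zeta_i=\begin{cases}[g_i(\tilde\mu)]_-&\text{if }\tilde\mu_i=\mu_i^a,\\-g_i(\tilde\mu)&\text{if }\mu_i^a<\tilde\mu_i<\mu_i^b,\\-[g_i(\tilde\mu)]_+&\text{if }\tilde\mu_i=\mu_i^b.\end{cases}$$

Among all vectors satisfying

$$(g(\tilde\mu)+\zeta)\cdot(\mu-\tilde\mu)\ge0\quad\text{for all }\mu\in\mathcal D_{ad}, \tag{4.1}$$

this one has the smallest modulus in each component.

### 4.1. The uniform estimate

For a stationary point $\bar\mu$ let $\delta=\min\{\hat J''(\bar\mu)(\mu,\mu):|\mu|=1\}$. We do not assume that $\delta$ is positive. Under Assumptions 1–3, Proposition 2.2-a) gives $\delta\ge\lambda-KR$.

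**Theorem 4.1.** *Let Assumptions 1–3 hold. There are constants $\rho,C>0$, independent of $m$, $\lambda\ge0$, $\mu^\circ$, $y_Q$ and $y_\Omega$, with the following property. If $\bar\mu\in\mathcal N_\rho$ is stationary and $\tilde\mu\in\mathcal N_\rho$, then the error $\nu=\tilde\mu-\bar\mu$ satisfies*

$$\big(\delta+|\nu|^2\big)|\nu|\le C|\zeta|_*+C\min\big\{R,\ R^{1/2}|\nu|+R|\nu|_\infty\big\}\,|\nu| \tag{4.2}$$

*and*

$$|\nu|\le C\big(|\zeta|_*^{1/3}+R^{1/2}\big). \tag{4.3}$$

*In particular, if $\delta>0$ and $R\le\delta/(2C)$, then*

$$|\tilde\mu-\bar\mu|\le\min\Big\{\frac{2C}{\delta}|\zeta|_*,\ \big(C|\zeta|_*\big)^{1/3}\Big\}. \tag{4.4}$$

Growth of a nonconvex function does not by itself bound its gradient from below, so Theorem 4.1 is not a consequence of Theorem 3.4. The essential step is the next proposition, whose proof is given in the Appendix.

**Proposition 4.2.** *Let Assumptions 1–3 hold. There are uniform $\rho\in(0,1/2]$ and $C>0$ such that $|\nu|^3\le C(|\zeta|_*+R|\nu|)$ whenever $\bar\mu,\tilde\mu\in\mathcal N_\rho$ and $\bar\mu$ is stationary.*

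*Proof of Theorem 4.1.* We may assume $\tau:=|\nu|>0$. We use the notation

$$\bar u=B\bar\mu,\quad\tilde u=B\tilde\mu,\quad h=B\nu,\quad e=F(\tilde u)-F(\bar u),\quad r=F(\bar u)-z_d,$$

$$P_0=\int_0^1(1-s)F''(\bar u+sh)[h,h]\,ds,\qquad P_1=\int_0^1sF''(\bar u+sh)[h,h]\,ds.$$

Then $F'(\bar u)h=e-P_0$, $F'(\tilde u)h=e+P_1$ and $\|P_0\|,\|P_1\|\le K\tau^2/2$. Stationarity and (4.1) give $(g(\tilde\mu)-g(\bar\mu))\cdot\nu\le|\zeta|_*\tau$, that is,

$$\lambda\tau^2+\|e\|^2+\langle e,P_1\rangle+\langle r,P_0+P_1\rangle\le|\zeta|_*\tau. \tag{4.5}$$

By Young's inequality,

$$\lambda\tau^2+\tfrac12\|e\|^2\le|\zeta|_*\tau+KR\tau^2+\tfrac18K^2\tau^4. \tag{4.6}$$

By the definition of $\delta$,

$$\delta\tau^2\le\lambda\tau^2+\|e-P_0\|^2+\langle r,F''(\bar u)[h,h]\rangle.$$

The bound for $F'''$ gives $\|F''(\bar u)[h,h]-P_0-P_1\|\le\frac K2|\nu|_\infty\tau^2$. Using (4.5) we arrive at

$$\delta\tau^2\le|\zeta|_*\tau+\tfrac32K\|e\|\tau^2+\tfrac14K^2\tau^4+\tfrac12KR|\nu|_\infty\tau^2.$$

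We insert the bound for $\|e\|$ from (4.6) and apply Young's inequality once more. This yields

$$\delta\tau\le\tfrac32|\zeta|_*+C\big(\tau^2+R^{1/2}\tau+R|\nu|_\infty\big)\tau. \tag{4.7}$$

Proposition 4.2 has not been used so far. Now take $\rho$ from that proposition, so that $|\nu|_\infty\le1$, and denote the minimum in (4.2) by $\varrho$.

If $\tau^2\le R$, the bracket in (4.7) is at most $3\varrho$, and (4.2) follows. If $\tau^2>R$, the bracket is at most $3\tau^2$ and $\varrho=R$. Then (4.2) follows from (4.7) and Proposition 4.2. Estimate (4.3) is a direct consequence of Proposition 4.2. For (4.4) we absorb the last term of (4.2) into $\delta\tau/2$. □

**Remark 4.3.** 1) The minimum in (4.2) tends to zero with $\nu$. Hence, for every residual and every $\delta>0$, (4.2) contains (1.1) up to the value of the constant.

2) The hypothesis of (4.4) holds if $\lambda>0$ and $R\le\lambda/(2C+K)$. This is a small-residual condition of the type used in [12, Proposition 3.8]. For $R=0$ the cube root bound holds even when $\lambda=0$.

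3) Suppose that the $b_i$ are characteristic functions, as in the battery example of [12], and that $w=B\bar\mu$ satisfies Assumption 3-b). Then $\mathcal N_\rho$ is the admissible part of the maximum norm ball about $\bar\mu$. The same $\rho$ and $C$ serve along a given sequence of refinements of the partition. ◊

### 4.2. A computable global estimate

Let $\tilde y$ and $\tilde p$ be the state and adjoint state at $\tilde\mu$. Let $\|B\|$ be the norm of $B:(\mathbb R^m,|\cdot|)\to H$, and put

$$\omega=\|B\|^2M_1\int_0^T\|\tilde p(t)\|_\infty\big(M^2(1+UM_1t)^2+2MM_1t\big)\,dt.$$

Under Assumption 2 we choose any $v\in D$ with $v\ge0$. We form $q$, $\mathcal E$ and $\Psi_\circ$ as in Section 3.2 with $\tilde u=B\tilde\mu$, and set

$$\theta=\min\Big\{\tfrac16\int_\Omega\mathcal E\,v\,(B\mu)^2:\ |\mu|=1\Big\}.$$

**Theorem 4.4.** *Let Assumption 1 hold and $\tilde\mu\in\mathcal D_{ad}$. Let $\mu\in\mathcal D_{ad}$ satisfy $\hat J(\mu)\le\hat J(\tilde\mu)$, as every global minimizer does, and put $\tau=|\mu-\tilde\mu|$. Then $(\lambda-\omega)\tau\le2|\zeta|_*$. If Assumption 2 also holds and $q\not\equiv0$, then*

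$$(\lambda-\omega)\,\tau^2+\frac{[\theta\tau^2-2\Psi_\circ]_+^2}{N(q)^2}\le2|\zeta|_*\,\tau. \tag{4.8}$$

*Proof.* Let $u=B\mu$, $h=u-\tilde u$, $z=y_u-\tilde y$ and

$$\mathcal R=\sinh(uy_u)-\sinh(\tilde u\tilde y)-\cosh(\tilde u\tilde y)(\tilde yh+\tilde uz).$$

Taylor's formula on $[0,U]\times[-M,M]$ gives

$$|\mathcal R|\le\tfrac12M_1\big((M|h|+U|z|)^2+2|h||z|\big).$$

By (2.2) and (2.3), $\|z(t)\|_2\le MM_1t\|h\|_2$. Hence $|\int_Q\tilde p\,\mathcal R|\le\omega\tau^2/2$.

With $c=\tilde u\cosh(\tilde u\tilde y)$ we have $z=-S_c(\tilde y\cosh(\tilde u\tilde y)h+\mathcal R)$. Thus (2.5) and (3.1) imply

$$0\ge\hat J(\mu)-\hat J(\tilde\mu)=g(\tilde\mu)\cdot(\mu-\tilde\mu)+\tfrac\lambda2\tau^2+\tfrac12\|\mathcal Cz\|^2+\int_Q\tilde p\,\mathcal R.$$

From (4.1) we conclude that $(\lambda-\omega)\tau^2+\|\mathcal Cz\|^2\le2|\zeta|_*\tau$. This proves the first claim. Proposition 3.1 gives $N(q)\|\mathcal Cz\|\ge\theta\tau^2-2\Psi_\circ$, and (4.8) follows. □

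The first claim adapts the argument of [2]. Since $\omega$ is bounded by a multiple of the maximum norm of the weighted tracking residual, a stationary point with sufficiently small residual and $\lambda>0$ is the unique global minimizer. The new ingredient is the second term in (4.8). If $\theta>0$, it bounds $\tau$ whatever the sign of $\lambda-\omega$. If $\tilde u\in D$, the choice $v=\tilde u$ gives

$$(\lambda-\omega)\tau+\frac{\theta^2}{N(q)^2}\,\tau^3\le2|\zeta|_*.$$

For rougher $\tilde u$ we optimize over $v$.

**Corollary 4.5.** *Let Assumptions 1, 2 and 3-a) hold. Suppose that $\tilde u\ge u_\circ>0$, $\mathcal E\ge\mathcal E_\circ>0$ and, for some $s\in(0,2]$,*

$$\|\tilde u-(1-\varepsilon\Delta)^{-1}\tilde u\|_2\le L_\circ\,\varepsilon^{s/2}\quad\text{for }0<\varepsilon\le1, \tag{4.9}$$

*where $\Delta$ is the Neumann Laplacian. Then the distance $\tau$ in Theorem 4.4 satisfies*

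$$(\lambda-\omega)\,\tau+\gamma\,\tau^{1+4/s}\le2|\zeta|_*.$$

*The constant $\gamma>0$ depends on the fixed data and on $s,u_\circ,\mathcal E_\circ,L_\circ$, but not on $m$ or $\lambda$.*

*Proof.* Assume $\tau>0$ and take $v=(1-\varepsilon\Delta)^{-1}\tilde u$. Then $u_\circ\le v\le U$, so that $\theta\ge\theta_\circ:=\beta^2\mathcal E_\circ u_\circ/6$. The lower bound for $\Psi$ in the proof of Proposition 3.1 shows that $q\not\equiv0$. From $\varepsilon\Delta v=v-\tilde u$ and (2.4) we obtain $N(q)\le C\varepsilon^{s/2-1}$.

The function $\Psi(x,\cdot)$ vanishes to second order at $v(x)$, and $q$ is uniformly bounded. Therefore $\Psi_\circ\le C\|\tilde u-v\|_2^2\le C\varepsilon^s$. Since $\tau\le U|\Omega|^{1/2}$, we can choose $\varepsilon^s=c_\circ\tau^2$ with a fixed small $c_\circ$ such that $\varepsilon\le1$ and $2\Psi_\circ\le\theta_\circ\tau^2/2$. The second term in (4.8) is then at least $\gamma\tau^{2+4/s}$. □

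By the spectral theorem, (4.9) holds with $L_\circ=C\|\tilde u\|_{H^s}$ for $s\le1$, and with $L_\circ=\|\Delta\tilde u\|_2$ for $s=2$ and $\tilde u\in D$.

**Remark 4.6.** Once $M$ and $v$ are available, (4.8) needs only the state and adjoint state that are computed for $\zeta$ anyway. The eigenvalue problem for the reduced Hessian in [12, Algorithm 3] is replaced by eigenvalue problems for mass matrices. As in [12, Section 4], these two states are treated as exact. The constant $\omega$ is conservative, and for $\omega>\lambda$ the bound does not tend to zero with $\zeta$. We have not tested it numerically. ◊

## 5. EXAMPLES

We show that the exponents in Theorem 4.1 are optimal, and that neither the variation of the state in time nor the nonlinear dependence on the coefficient can be dispensed with.

### 5.1. Settings

Let Assumptions 1–3 hold with $m\to\infty$ and a constant $w\in(u^a,u^b)$. One may take $y_\circ=0$ and $f=\alpha_Q=1$. Put $\mu^\circ=\mathbf w=(w,\dots,w)$ and $L=F'(w)$, and fix any $\rho>0$.

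Since $V\subset L^4(\Omega)$, the mean of $\|B\sigma\|_{V'}^2$ over all $\sigma\in\{-1,1\}^m$ is

$$\sum_i\|b_i\|_{V'}^2\le C\sum_i\|b_i\|_{4/3}^2\le C\sum_i\kappa_i^{3/2}\to0.$$

We fix signs $\sigma=\sigma(m)$ with $\|B\sigma\|_{V'}\to0$ and note that $|\sigma|^2=|\Omega|$. Multiplication by an element of $D$ is bounded on $V$, so the energy estimate gives $\|LB\sigma\|\to0$.

For small $s>0$ put $\mu^\pm=\mathbf w\pm s\sigma$, and take $m$ so large that $\|LB\sigma\|\le s^2$. Taylor's formula and Proposition 2.2-a) yield

$$\|F(B\mu^\pm)-F(w)\|\le Cs^2,\qquad\|F(B\mu^+)-F(B\mu^-)\|\le Cs^3. \tag{5.1}$$

Given $\mu'\in\{\mu^+,\mu^-\}$ and $A>0$, let $\tilde\mu$ minimize $\hat J+\frac A2|\cdot-\mu'|^2$ over $\mathcal D_{ad}$. With $E^2=2\hat J(\mu')$ we have

$$|\tilde\mu-\mu'|\le A^{-1/2}E,\qquad|\zeta|_*\le A^{1/2}E,\qquad|\tilde\mu-\mathbf w|_\infty\le s+KE/A. \tag{5.2}$$

Indeed, comparison with $\mu'$ gives the first bound and $\|F(\tilde u)-z_d\|\le E$, where $\tilde u=B\tilde\mu$. The second bound holds because the vector with components $A\kappa_i(\tilde\mu_i-\mu_i')$ satisfies (4.1). The third holds because $\tilde\mu_i$ is the projection onto $[u^a,u^b]$ of

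$$\frac{\lambda w+A\mu_i'-\kappa_i^{-1}\langle F(\tilde u)-z_d,F'(\tilde u)b_i\rangle}{\lambda+A}.$$

### 5.2. Example 1 (the cube root)

Let $z_d=F(w)$, $\bar\mu=\mathbf w$ and $\lambda\ge0$. Then $R=0$ and

$$\lambda\le\delta\le\lambda+\|LB\sigma\|^2/|\Omega|.$$

Thus $\delta\to\lambda$ as $m\to\infty$.

Take $\mu'=\mu^+$ and $A=A_\circ(\lambda+s^2)$. By (5.1), $E^2\le C(\lambda+s^2)s^2$. For a large fixed $A_\circ$ and small $s$, (5.2) shows that $\tilde\mu\in\mathcal N_\rho$, that $|\nu|$ is comparable to $s$, and that

$$|\zeta|_*\le C(\lambda+|\nu|^2)|\nu|\le C(\delta+|\nu|^2)|\nu|.$$

So for $R=0$ the estimate (4.2) is attained up to a constant, for every $\lambda\ge0$ and every small error size. The case $\lambda=0$ shows that the exponent $1/3$ cannot be increased.

### 5.3. Example 2 (the residual term)

Let $\lambda=0$, $z_d=F(B\mu^+)$ and $\bar\mu=\mu^+$. This is a global minimizer, and $R\le Cs^2$. Take $\mu'=\mu^-$ and $A=s^2$. Then $E\le Cs^3$ by (5.1). For small $s$, (5.2) gives

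$$\tilde\mu\in\mathcal N_\rho,\qquad|\nu|\ge|\Omega|^{1/2}s,\qquad|\zeta|_*\le Cs^4.$$

Hence $R^{1/2}$ in (4.3) cannot be replaced by a higher power of $R$.

### 5.4. Example 3 (a steady state, and linear kinetics)

Let the $b_i$ be characteristic functions, $y_\circ=1$ and $f=\sinh w$. Then $y_w\equiv1$, and all assumptions hold except the last sentence of Assumption 3-b). Choose $\lambda=0$, $z_d=F(w)$, $\bar\mu=\mathbf w$ and $\tilde\mu_i=\operatorname{arsinh}(\sinh w+s\sigma_i)$ with a small fixed $s$.

By (2.3), $y_{\tilde u}-1=-sS_c(B\sigma)$. The energy estimate gives $F(\tilde u)\to z_d$, and therefore $|\zeta|_*\to0$ as $m\to\infty$. On the other hand, $R=0$ and $|\nu|$ stays away from zero. Thus no bound uniform in $m$ that vanishes with $\zeta$ can hold.

The same failure occurs for any state $y_w\in\mathcal W$ if $\sinh(uy)$ is replaced by $uy$. In that case take $\tilde\mu=\mu^+$ and use $y_{\tilde u}-y_w=-sS_{\tilde u}(y_wB\sigma)$.

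## APPENDIX: PROOFS

**Proof of Proposition 2.1.** Let $y=y_u$. For some bounded $c\ge0$,

$$y-y_\circ=S_c\big(f+\Delta y_\circ-\sinh(uy_\circ)\big).$$

Thus $\|y(\varepsilon)-y_\circ\|_2\le C\varepsilon$. The difference $y(\cdot+\varepsilon)-y$ also solves a linear equation with a nonnegative potential. Hence

$$\|y(t+\varepsilon)-y(t)\|_2\le\|y(\varepsilon)-y_\circ\|_2+\int_0^t\|f(s+\varepsilon)-f(s)\|_2\,ds\le C\varepsilon.$$

So $y_t$ and $\Delta y=y_t+\sinh(uy)-f$ are bounded in $L^\infty(0,T;H)$, uniformly in $u$. Elliptic regularity completes the proof. □

**Proof of Proposition 2.2.** For $z=(z_1,z_2)\in Z$ let $p=\mathcal Pz$ solve

$$-p_t-\Delta p+cp=\alpha_Q^{1/2}z_1,\qquad\partial_np=0,\qquad p(T)=\alpha_\Omega^{1/2}z_2.$$

Then $\|p\|_{W(0,T)}\le C\|z\|$ and $\langle z,\mathcal CS_c\xi\rangle=\int_Qp\,\xi$. Interpolation between $H$ and $H^2(\Omega)$ gives $\|e^{t\Delta}v\|_{H^{7/4}}\le Ct^{-7/8}\|v\|_2$ for $0<t\le T$. Duhamel's formula with the source $\alpha_Q^{1/2}z_1-cp$ therefore yields

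$$\|p\|_{L^1(0,T;H^{7/4})}\le C\|z\|. \tag{A.1}$$

For $d\le3$ the space $H^{7/4}(\Omega)$ embeds into $W^{1,3}(\Omega)$, and compactly into $C(\overline\Omega)$. Moreover, $W(0,T)$ embeds compactly into $L^2(Q)$. By Ehrling's lemma, $\mathcal P:Z\to L^1(0,T;C(\overline\Omega))$ is compact. By duality,

$$\|\mathcal CS_c\xi\|\le C\|\xi\|_{L^\infty(0,T;L^1)}\qquad\text{for }\xi\in L^\infty(Q). \tag{A.2}$$

All constants are independent of $u\in\mathcal U$.

a) Differentiating (2.1b) shows that the $j$-th derivative of $y_u$ in the directions $h_1,\dots,h_j$ has the form $S_c\xi$. Here $\xi$ is a finite sum of products. Each product consists of a uniformly bounded function, some of the $h_i$, and derivatives of $y_u$ of order less than $j$ in the remaining directions. Every direction occurs exactly once. By induction, Hölder's inequality and (2.2),

$$\|\xi\|_{L^\infty(0,T;L^\ell)}+\|S_c\xi\|_{L^\infty(0,T;L^\ell)}\le C\prod_i\|h_i\|_{\ell_i}\quad\text{if }\frac1\ell=\sum_i\frac1{\ell_i}\le1.$$

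Now take $\ell=1$ and use (A.2).

b) A sequence in this set has the form $z_n=\mathcal CS_c\xi_n$ with $\xi_n$ bounded in $L^\infty(0,T;L^1(\Omega))$. For a subsequence, $z_n\rightharpoonup z$. Compactness of $\mathcal P$ gives

$$\langle z_n-z,z_n\rangle=\int_Q\mathcal P(z_n-z)\,\xi_n\to0.$$

Hence $z_n\to z$.

c) Put $\Lambda_az=\int_0^Ta\,\mathcal Pz\,dt$. The identity and the compactness follow from the properties of $\mathcal P$. Let $W=\Lambda_az$, which lies in $V$, and let $\varphi\in C^1(\overline\Omega)$. Since $a(t)\in D$,

$$\int_\Omega\nabla W\cdot\nabla\varphi=\int_Q\nabla p\cdot\nabla(a\varphi)-\int_Q(p\,\Delta a+2\nabla a\cdot\nabla p)\,\varphi.$$

Testing the equation for $p$ with $a\varphi$ shows that the first integral on the right equals

$$\int_Q\big((\alpha_Q^{1/2}z_1-cp)a-p\,a_t\big)\varphi+\int_\Omega\big(p(T)a(T)-p(0)a(0)\big)\varphi.$$

The function $a$ is bounded, $a_t,\Delta a\in L^\infty(0,T;H)$ and $\nabla a\in L^\infty(0,T;L^6)$. By (A.1), $p\in L^1(0,T;L^\infty)$ and $\nabla p\in L^1(0,T;L^3)$. So every term is bounded by $C\|\varphi\|_2$, which means that $W\in D$. □

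Active constraints will be handled by Maz'ya's smooth truncation; see [1, Section 3.3]. We include a proof for Neumann boundary conditions. Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $0\le\vartheta'\le1$ and $\vartheta'=1$ on $[2,\infty)$.

**Lemma A.1.** *Let Assumption 2 hold and $0\le v\in D$. Then $v_\varepsilon=\varepsilon\vartheta(v/\varepsilon)$ converges to $v$ in $D$ as $\varepsilon\to0$.*

*Proof.* For $\eta>0$ the function $\phi=|\nabla v|^2/(v+\eta)$ belongs to $W^{1,3/2}(\Omega)\subset H$. Since $\nabla v\in L^6$, Green's formula $-\int_\Omega\phi\Delta v=\int_\Omega\nabla\phi\cdot\nabla v$ holds by density. It gives

$$\int_\Omega\phi^2=\int_\Omega\phi\,\Delta v+2\int_\Omega\frac{\nabla v^\top(\nabla^2v)\nabla v}{v+\eta}\le4\|\phi\|_2\|\nabla^2v\|_2.$$

Letting $\eta\to0$, we see that $|\nabla v|^2/v$ is square integrable on $\{v>0\}$. Now $|v_\varepsilon-v|\le2\varepsilon$ and

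$$\Delta v_\varepsilon=\vartheta'(v/\varepsilon)\Delta v+\varepsilon^{-1}\vartheta''(v/\varepsilon)|\nabla v|^2.$$

The first term tends to $\Delta v$ in $H$, because $\Delta v=0$ a.e. on $\{v=0\}$. The second is bounded by $C|\nabla v|^2/v$ and is supported in $\{0<v\le2\varepsilon\}$. Hence it tends to zero in $H$. □

**Proof of Proposition 4.2.** Suppose the assertion is false. Then for every $n\ge2$ there are data $m,\lambda,\mu^\circ,y_Q,y_\Omega$, a stationary $\bar\mu\in\mathcal N_{1/n}$ and a point $\tilde\mu\in\mathcal N_{1/n}$ such that $\tau=|\nu|$ satisfies $\tau^3>n(|\zeta|_*+R\tau)$. We suppress the index $n$, use the notation from the proof of Theorem 4.1, and put $L=F'(w)$. As $n\to\infty$,

$$0<\tau\to0,\qquad|\nu|_\infty\to0,\qquad|\zeta|_*=o(\tau^3),\qquad R=o(\tau^2). \tag{A.3}$$

*Step 1: Passage to the limit.* From (4.6) and (3.7),

$$\lambda=O(\tau^2),\qquad\|e\|=O(\tau^2),\qquad\liminf\|e\|/\tau^2\ge\gamma_\circ.$$

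By the bound for $F'''$, both $P_0$ and $P_1$ equal $\frac12F''(w)[h,h]+o(\tau^2)$. By Proposition 2.2-b) we may pass to a subsequence with

$$e/\tau^2\rightharpoonup e_*,\qquad P_0/\tau^2\to P_*,\qquad P_1/\tau^2\to P_*\qquad\text{in }Z.$$

Dividing (4.5) by $\tau^4$ we obtain

$$\langle e_*,P_*\rangle\le-\gamma_\circ^2. \tag{A.4}$$

By (3.5), $\|\bar u-w\|_2\le CR^{1/2}=o(\tau)$. Hence $\|(F'(\bar u)-L)h\|=o(\tau^2)$ and

$$Lh=e-P_0+o(\tau^2)=O(\tau^2). \tag{A.5}$$

Apply Proposition 2.2-c) with $u=w$, and define $W=-\Lambda_{\psi_j}e_*$ on $\Omega_j$. By (2.5), $\langle e_*,Lh\rangle=\int_\Omega Wh$. Thus (A.4) and (A.5) give

$$\lim\tau^{-2}\int_\Omega Wh=\|e_*\|^2-\langle e_*,P_*\rangle\ge\gamma_\circ^2>0. \tag{A.6}$$

We shall show that this limit is nonpositive.

*Step 2: The limit of the gradient.* By (3.6) and (A.5),

$$\Big|\int_\Omega\varphi h\Big|\le C\|\varphi\|_{H^2}\,\tau^2\qquad\text{for all }\varphi\in D. \tag{A.7}$$

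For fixed $m$, the supremum of $|\int_\Omega\varphi B\nu|$ over the unit ball of $D$ is a norm of $\nu$. If $m$ were constant along a subsequence, we would get $\tau\le C\tau^2$, contrary to (A.3). So $m\to\infty$, and the diameters of the supports of the $b_i$ tend to zero.

Next, $|g_i(\bar\mu)|\le KR\kappa_i$. Indeed, if $g_i(\bar\mu)>0$, then $\bar\mu_i=u^a\le\mu_i^\circ$, so that $g_i(\bar\mu)\le\langle r,F'(\bar u)b_i\rangle\le KR\kappa_i$. The case $g_i(\bar\mu)<0$ is symmetric. Now consider

$$g_i(\tilde\mu)-\langle e,Lb_i\rangle=g_i(\bar\mu)+\lambda\kappa_i\nu_i+\langle e,(F'(\tilde u)-L)b_i\rangle+\langle r,(F'(\tilde u)-F'(\bar u))b_i\rangle.$$

By Proposition 2.2-a) with the exponents $(\infty,1)$, each term on the right is $\kappa_i\,o(\tau^2)$, uniformly in $i$.

By compactness, $\Lambda_{\psi_j}e/\tau^2\to\Lambda_{\psi_j}e_*$ in $C(\overline\Omega)$. Since $\mathcal N_{1/n}$ is nonempty, each set $\{b_i>0\}$ lies in a single $\Omega_j$, up to a null set, when $n$ is large. As $W$ is uniformly continuous on each $\Omega_j$, we conclude that

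$$\max_i\ \operatorname*{ess\,sup}_{\{b_i>0\}}\Big|\frac{g_i(\tilde\mu)}{\kappa_i\tau^2}-W\Big|\to0. \tag{A.8}$$

*Step 3: The sign of $W$.* Fix $\varepsilon>0$. Let $\mathcal I$ be the set of indices $i$ such that $\tilde\mu_i>u^a$ and $\{b_i>0\}\cap\{W>\varepsilon\}$ has positive measure. For large $n$ and $i\in\mathcal I$, (A.8) and the definition of $\zeta$ give $|\zeta_i|=g_i(\tilde\mu)\ge\varepsilon\kappa_i\tau^2/2$. Hence

$$\sum_{i\in\mathcal I}\kappa_i\le\frac{4|\zeta|_*^2}{\varepsilon^2\tau^4}=o(\tau^2). \tag{A.9}$$

If $1/n<\varepsilon$, every $b_i$ with $i\notin\mathcal I$ vanishes a.e. on $\{W>\varepsilon,\ w>u^a+\varepsilon\}$. Since $\sum_ib_i=1$, (A.9) shows that this set has measure zero. Letting $\varepsilon\to0$ and arguing in the same way at the upper bound, we find

$$w=u^a\ \text{ a.e. on }\{W>0\},\qquad w=u^b\ \text{ a.e. on }\{W<0\}. \tag{A.10}$$

*Step 4: The contribution of the active constraints.* Let $W_\pm=[W]_\pm$ and $W_\varepsilon=\varepsilon\vartheta(W_+/\varepsilon)$. A term of the sum $\int_\Omega W_\varepsilon h=\sum_i\nu_i\int_\Omega W_\varepsilon b_i$ can be positive only for $i\in\mathcal I$, because $\nu_i>0$ implies $\tilde\mu_i>u^a$. By (A.9), for fixed $\varepsilon$,

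$$\int_\Omega W_\varepsilon h\le\|W\|_\infty\Big(\sum_{i\in\mathcal I}\kappa_i\Big)^{1/2}\tau=o(\tau^2). \tag{A.11}$$

We claim that

$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \tau^{-2}\Big|\int_\Omega(W_+-W_\varepsilon)h\Big|=0. \tag{A.12}$$

Suppose first that $w\in D$. Then $W\in D$, and (A.10) shows that

$$W_+=\frac{u^b-w}{u^b-u^a}\,W\in D.$$

So (A.12) follows from Lemma A.1 and (A.7).

Suppose now that $w$ takes finitely many values. If $u^a$ is not among them, then $W_+=0$. Otherwise let $w_j=u^a$. The function $W_+-W_\varepsilon$ vanishes a.e. outside $\Omega_j$ and is bounded by $2\varepsilon$. For $u\in\{\tilde u,\bar u\}$ we have $u-w\ge0$ on $\Omega_j$. Therefore (3.6) with $\varphi=1$, Taylor's formula and (3.5) give

$$\int_{\Omega_j}|u-w|\le C\|L(u-w)\|\le C\big(\|F(u)-F(w)\|+\|u-w\|_2^2\big)\le C(\|e\|+R)=O(\tau^2).$$

Hence $\int_{\Omega_j}|h|=O(\tau^2)$, and (A.12) follows again.

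From (A.11) and (A.12) we get $\limsup\tau^{-2}\int_\Omega W_+h\le0$. The same argument at the upper bound gives $\limsup\tau^{-2}\int_\Omega(-W_-)h\le0$. Adding the two inequalities contradicts (A.6). □
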